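# A Sharp Compression Limit for Monte-Carlo Compressive Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the sketch of Monte-Carlo Compressive Optimization can be compressed before it loses the maximum. For objectives on $N$ bits built from rules of length $k$, with a fixed small relative gap, the least number of rows is $(4/3)^k$ up to a polynomial in $N$. Four rules already force this size. When the number of rules is unrestricted, no other decoder does better, even one that returns a long list of candidates. The cost comes from wildcards: without them, polynomially many rows suffice at every rule length. We also show that the best sketch with $m$ rows needs $2^k+4^k/m$ queries, so the smallest one needs $3^k$. For sketches made of Ising moments the base $4/3$ becomes $3/2$, and it drops to $5/4$ if the sketch is redrawn for each objective.

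## Introduction

Many methods for black-box optimization summarize the objective by a few statistics and then optimize a model built from them. The summary need not describe the objective accurately, since only the position of the maximum has to survive. One may therefore hope that it can be very small.

Monte-Carlo Compressive Optimization (MCCO), introduced by Chevalier, Yamaguchi, Roga and Takeoka [1], applies this idea with tools from compressive learning [2]. It samples an objective $f$, applies a sketch matrix $\Phi$, and decodes by matching pursuit, whose first step maximizes an estimate of $\Phi^T\Phi f$. The intended objectives reward the occurrences of a few patterns, which may contain wildcards. The main guarantee of [1] assumes that $\Phi^T\Phi$ preserves the maximum, and a quantitative description of such matrices is left open. For patterns of length $k$, all Walsh moments on windows of length $k$ clearly suffice, at a cost of up to $N2^k$ rows. We ask how many rows are really needed.

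Earlier work leaves a wide range of possible answers. For sums of point masses, incoherent matrices with $O(N/\gamma^2)$ rows give $\ell_\infty/\ell_1$ error $\gamma$, and $\Omega(\gamma^{-2})$ rows are necessary by results of Gluskin and Ganguly; see [3], and [4] for list decoders. Patterns with wildcards are conjunctions. Klivans and Sherstov [5] proved that a linear space approximating all conjunctions on $k$ bits has dimension $\exp(\Omega(\sqrt k))$. This is the strongest related lower bound we know of. It assumes uniform approximation, and it is tight up to a logarithm in the exponent, so approximate rank cannot give an exponential bound.

In the other direction, the system of subcubes has factorization norm $(4/3)^{k/2}$ [6], and optimal factorizations come from weighting the Fourier basis [7]. Randomly projecting a factorization is a standard way to reduce rank [8], and our upper bound adapts this idea to Gram matrices.

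In this work, we prove an exponential lower bound from the position of the maximum alone, and match it. The following table gives the costs for a fixed small gap, up to polynomial factors in $N$. They determine the exponential base whenever $k/\log N\to\infty$.

| Quantity | Necessary and sufficient | Theorems |
|---|---|---|
| Rows, for the MCCO surrogate and four or more rules | $(4/3)^k$ | 1, 3 |
| Rows, for any decoder and unrestricted number of rules | $(4/3)^k$ | 2, 3 |
| Queries, for a sketch with $m$ rows | $2^k+4^k/m$ | 4 |
| Ising couplings in the surrogate | $(3/2)^k$ | 5 |

The Methods fix the setting. The Theoretical Analysis treats in turn the lower bounds, the construction, sampling and structured sketches. The Discussion states the limits of the results. The Supplementary Information contains an auxiliary lemma and the proofs for structured sketches.

## Methods

### The surrogate problem

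A *sketch* is a real $m\times2^N$ matrix $\Phi$, with Gram matrix $G=\Phi^T\Phi$. Following [1], the *surrogate* and the *empirical surrogate* of $f:\{0,1\}^N\to\mathbb R$ are

$$F_f(x)=\mathbb E_u[G(x,u)f(u)],\qquad \tilde F_f(x)=\frac1n\sum_{j=1}^nG(x,u_j)f(u_j),$$

where $u,u_1,\dots,u_n$ are independent uniform strings. Suppose $f$ has a unique maximizer $x^*$. The sketch *preserves the maximum* of $f$ if $x^*$ is the unique maximizer of $F_f$. Maximizing $\tilde F_f$ is called Problem II in [1], and we say that it *succeeds* if $x^*$ is its unique solution.

MCCO may first replace all values below a threshold $t$ by zero. The threshold is *admissible* if $0\le t\le\max_{x\ne x^*}f(x)$. We take $t=0$ unless stated otherwise.

### The class of compressible objectives

A *rule* is a pattern $r\in\{0,1,*\}^\ell$ with a reward $\omega_r\in\mathbb R$. For each of its $N-\ell+1$ possible positions, the strings matching $r$ there form a subcube, which we call a *placement* of $r$. A set of rules defines

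$$f=\sum_r\omega_r\sum_{C\text{ placement of }r}1_C,\qquad W=\sum_r|\omega_r|.$$

**Definition 1.** The class $\mathcal C_k(\gamma)$ consists of the nonnegative objectives of this form whose rules have length at most $k$ and which satisfy $f(x^*)-f(x)\ge\gamma W>0$ for all $x\ne x^*$.

Throughout, $4\le k\le N$ and $0<\gamma\le1/500$. The symbols $O(\cdot)$ and $\gtrsim$ hide absolute constants. We write $1_y$ for the indicator of a point and $\operatorname{osc}g=\max g-\min g$. For functions on a cube, $\langle g,h\rangle=\mathbb E[gh]$ and $\|g\|_2^2=\mathbb E[g^2]$. For other vectors, $a\cdot a'$ and $\|a\|$ are Euclidean.

Let $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$ and $\hat f(A)=\langle f,\chi_A\rangle$. If a subcube $C$ fixes the coordinates in $S$ and contains $c$, then

$$1_C=2^{-|S|}\sum_{A\subseteq S}\chi_A(c)\chi_A.\tag{1}$$

Thus our objectives have Walsh support in the family $\mathcal A_k$ of sets contained in $k$ consecutive positions. Its size $D$ is at most $\min(2^N,N2^k)$.

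## Theoretical Analysis

### Matrices that preserve the maximum

The lower bound has three steps. We first stop the rules from sliding along the string. We then show that preserving the maximum forces the surrogate to reproduce every subcube, up to a common scale and an additive constant. Finally, we bound the rank of such an operator.

Put $d=k-2$. For $h:\{0,1\}^d\to\mathbb R$ and $y\in\{0,1\}^d$, define

$$Jh(x)=\sum_{j=k-1}^Nh(x_{j-d},\dots,x_{j-1})\,x_j,\qquad b(x)=\sum_{j=k}^N(1-x_j),\qquad \iota(y)=(y,1,0,\dots,0).$$

The map $J$ is linear. If $C$ has pattern $r$, then $J1_C$ is the objective of the single rule $r1$. Likewise $b$ is the objective of the rule $*^{k-1}0$.

**Lemma 1 (Anchoring).** Let $0\le h\le3$ and $0<\eta\le1$, and suppose $h(y)\ge h(z)+\eta$ for all $z\ne y$. Then $Jh+4b$ has the unique maximizer $\iota(y)$, with gap at least $\eta$.

*Proof.* Each position $j\ge k$ contributes $4$ if $x_j=0$ and at most $3$ otherwise. The remaining term is $h(x_1,\dots,x_d)x_{k-1}$. It equals $h(y)$ if $x$ begins with $(y,1)$, and is at most $h(y)-\eta$ otherwise. ∎

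Call $U\subseteq\{0,1\}^d$ a *test set* if it is a subcube, a subcube with one more point, or a set of three points. In particular, every pair is a test set.

**Lemma 2 (Rigidity).** Let $d\ge2$ and $\eta>0$. Let $P$ be a linear operator on functions on $\{0,1\}^d$, and let $\beta$ be such a function. Suppose that $y$ is the unique maximizer of $\theta P(1_U+\eta1_y)+\beta$ for every test set $U$, every $y\in U$ and both $\theta\in\{1,2\}$. Then there is $\Lambda>0$ such that

$$\operatorname{osc}(P1_C-\Lambda1_C)\le21\eta\Lambda\quad\text{for every subcube }C.$$

*Proof.* Write $g_U=P1_U$, $g_y=P1_y$, $e(y,z)=g_y(y)-g_y(z)$ and $\Lambda=\max_{y\ne z}e(y,z)$. For distinct $y,z$ in a test set $U$, the hypothesis gives

$$(\theta g_U+\beta)(z)-(\theta g_U+\beta)(y)<\theta\eta\,e(y,z).$$

Adding the same inequality with $y,z$ exchanged shows that $\Lambda>0$. The inequality also shows that $\theta g_U+\beta$ varies by at most $\theta\eta\Lambda$ on $U$. Since $g_U=(2g_U+\beta)-(g_U+\beta)$,

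$$|g_U(y)-g_U(z)|\le\rho:=3\eta\Lambda\qquad(y,z\in U).\tag{2}$$

For $U=\{y,z\}$ this reads $|e(y,z)-e(z,y)|\le\rho$. For distinct $v,y,z$, the identity $g_v=g_{\{v,y,z\}}-g_{\{y,z\}}$ gives $|e(v,y)-e(v,z)|\le2\rho$.

Let $e(y_0,z_0)=\Lambda$. If $y\ne y_0$ and $z\ne y$, then

$$e(y,z)\ge e(y,y_0)-2\rho\ge e(y_0,y)-3\rho\ge\Lambda-5\rho.$$

Also $e(y_0,z)\ge\Lambda-2\rho$ for $z\ne y_0$. Hence $e(y,z)\in[\Lambda-5\rho,\Lambda]$ for all $y\ne z$.

Now let $y\in C$ and $v\notin C$. By (2) for $U=C\cup\{v\}$, we have $|g_C(y)-g_C(v)-e(v,y)|\le\rho$, and so

$$\Lambda-6\rho\le g_C(y)-g_C(v)\le\Lambda+\rho.$$

Therefore $g_C-\Lambda1_C$ varies by at most $6\rho$ between $C$ and its complement, and by at most $7\rho$ on the complement. By (2), it varies by at most $\rho$ on $C$. ∎

Let $\mathcal D_\pi$ be the law of a random subcube in which each coordinate is independently fixed, with probability $\pi$, to a uniform bit. For a linear operator $Q$, put

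$$\tau_\pi(Q)=\mathbb E_{C\sim\mathcal D_\pi}\,\mathbb E_{y\in C}\,(Q1_C)(y).$$

The constant $4/3$ comes from comparing subcubes of two different sizes.

**Lemma 3 (Rank).** Every linear operator $Q$ on functions on $\{0,1\}^d$ satisfies

$$\tau_{1/2}(Q)^2\le\operatorname{rank}(Q)\,(3/4)^d\;\mathbb E_{C\sim\mathcal D_{1/3}}\|Q1_C\|_2^2.$$

*Proof.* We have $\mathbb E_{y\in C}(Q1_C)(y)=2^{|S|}\langle1_C,Q1_C\rangle$. Substitute (1) and average over the fixed bits, which removes the cross terms. Averaging over $S$ then gives

$$\tau_\pi(Q)=\sum_A(\pi/2)^{|A|}(1-\pi/2)^{d-|A|}\langle\chi_A,Q\chi_A\rangle.\tag{3}$$

In the same way,

$$\mathbb E_{C\sim\mathcal D_\pi}\|Q1_C\|_2^2=\sum_A(\pi/4)^{|A|}(1-3\pi/4)^{d-|A|}\|Q\chi_A\|_2^2.\tag{4}$$

Let $p_A=(1/4)^{|A|}(3/4)^{d-|A|}$, and define $H$ by $H\chi_A=p_A\chi_A$. At $\pi=1/2$, expression (3) is $\operatorname{tr}(QH)$. At $\pi=1/3$, the weights in (4) equal $(4/3)^dp_A^2$, so (4) is $(4/3)^d\|QH\|_F^2$. The lemma follows from $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$, the inequality classically used for perturbed identity matrices [9]. ∎

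**Theorem 1.** Suppose a sketch with $m$ rows preserves the maximum of every objective in $\mathcal C_k(\gamma)$ that has at most four rules, all with positive rewards. Then

$$m\gtrsim m^*:=\frac{(4/3)^k}{\gamma^2+(5/6)^k}.$$

*Proof.* Take $\eta=11\gamma$. Each function $h=\theta(1_U+\eta1_y)$ of Lemma 2 satisfies the hypothesis of Lemma 1. It is a positive combination of at most three subcube indicators, with total weight at most $7$. Thus $Jh+4b$ has at most four rules and $W\le11$, and it lies in $\mathcal C_k(\gamma)$ with maximizer $\iota(y)$.

Lemma 2 therefore applies to $Ph=F_{Jh}\circ\iota$ and $\beta=4F_b\circ\iota$. Define

$$Qh=\Lambda^{-1}\big(Ph-(Ph)(0)\big)+h(0).$$

This operator has rank at most $m+1$, and

$$\|Q1_C-1_C\|_\infty\le\epsilon:=231\gamma<1/2\quad\text{for every subcube }C.\tag{5}$$

Hence $\tau_{1/2}(Q)\ge1/2$. Under $\mathcal D_{1/3}$ we have $\mathbb E\|1_C\|_2^2=(5/6)^d$, so $\mathbb E\|Q1_C\|_2^2\le2\epsilon^2+2(5/6)^d$. Lemma 3 concludes. ∎

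When $k=N$, the same proof works with $Jh(x)=x_1h(x_2,\dots,x_{N-1})x_N$, $\iota(y)=(1,y,1)$ and $b=0$. Three rules then suffice, and none begins or ends with a wildcard. The test objectives take values in $\{0,\theta,\theta(1+\eta)\}$ and are unchanged by every admissible threshold. In this case the bound holds even if an admissible threshold is tuned to each objective.

Lemma 2 also gives a quantitative description of the kind asked for in [1].

**Corollary 1.** If $\Phi$ preserves the maximum of all objectives in $\mathcal C_N(\gamma)$ with at most three rules, then for some $\Lambda>0$,

$$\max_C\operatorname{osc}(G1_C-\Lambda1_C)\le84\gamma\Lambda.$$

Conversely, if this maximum is less than $\gamma\Lambda/N$, then $\Phi$ preserves the maximum throughout $\mathcal C_N(\gamma)$.

*Proof.* Apply Lemma 2 with $d=N$, $P=G$, $\beta=0$ and $\eta=4\gamma$. For the converse, each rule has at most $N$ placements, so $\operatorname{osc}(Gf-\Lambda f)<\gamma W\Lambda$. ∎

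### Arbitrary decoders

The implementation in [1] runs several steps of matching pursuit and evaluates the resulting candidates. On the full class $\mathcal C_k(\gamma)$, this cannot reduce the order of the number of rows.

**Theorem 2.** For every sketch with $m$ rows, there are objectives in $\mathcal C_k(\gamma)$ that share one sketch vector $\Phi f$ and have at least $(1-O(m/m^*))\,2^{k-2}$ distinct maximizers.

*Proof.* Let $\|h\|_*$ be the least $\sum_C|\omega_C|$ over representations $h=\sum_C\omega_C1_C$ on $\{0,1\}^d$. Let $Z=\ker(\Phi J)$, $K=\{h\in Z:\|h\|_*\le1\}$ and $\epsilon=6\gamma$.

Call $y$ *hidden* if some $h\in K$ has $h(y)\ge h(z)+\epsilon$ for all $z\ne y$. In that case $0\le1+h\le2$, and $J(1+h)+4b$ has $W\le6$. By Lemma 1 this objective lies in $\mathcal C_k(\gamma)$ with maximizer $\iota(y)$. Its sketch vector is $\Phi(J1+4b)$, whatever $y$ is. It remains to bound the fraction $\alpha$ of points that are not hidden.

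We use the Hahn–Banach argument that relates Gelfand and linear widths [10]. If $y$ is not hidden, the minimax theorem gives a probability measure $\mu_y$ on the points other than $y$ such that

$$\varphi_y(h):=h(y)-\mathbb E_{z\sim\mu_y}h(z)\le\epsilon\qquad(h\in K).$$

Since $K$ is symmetric, $\varphi_y$ has norm at most $\epsilon$ on $Z$. So there is a linear functional $e_y$ that agrees with $\varphi_y$ on $Z$ and has $|e_y(1_C)|\le\epsilon$ for all $C$. Set $(Qh)(y)=\varphi_y(h)-e_y(h)$ when $y$ is not hidden, and $(Qh)(y)=0$ otherwise. Then $Q$ vanishes on $Z$, so its rank is at most $m$.

In the definition of $\tau_{1/2}$, the point $y$ is uniform, and $C$ is obtained by fixing each coordinate of $y$ with probability $1/2$. A given $z\ne y$ then lies in $C$ with probability at most $1/2$. Therefore $\tau_{1/2}(Q)\ge\alpha(1/2-\epsilon)$.

On the other hand, $\varphi_y(1_C)^2\le1_C(y)+\mu_y(C)$, whose mean under $\mathcal D_{1/3}$ is $2(5/6)^d$. Hence $\mathbb E\|Q1_C\|_2^2\le\alpha\,(2\epsilon^2+4(5/6)^d)$. Lemma 3 gives $\alpha=O(m/m^*)$. ∎

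Thus, if $m$ is below a small constant times $m^*$, a list computed from $\Phi f$ needs at least $2^{k-3}$ entries to be sure of containing the maximizer.

### A sketch of matching size

The construction uses Gaussian projections that mix only Walsh coefficients of the same degree and extent. One more row makes the diagonal of $G$ constant, as in the normalization of [1]. For that row we use the following consequence of Banaszczyk's theorem [11], stated as inequality (2) of [6].

**Balancing theorem.** If a real matrix with $r\ge2$ rows has entries $M_{ij}=a_i\cdot v_j$, there is a sign vector $\sigma$ with $\|M\sigma\|_\infty=O(\sqrt{\log r})\max_i\|a_i\|\max_j\|v_j\|$.

**Theorem 3.** Let $w\ge0$ and $R=\min\{(4/3)^k,2^w\}$. There is $m_0=O(N^{10}R/\gamma^2)$ with the following property. For every $m\ge m_0$, some sketch with at most $m$ rows and columns of equal norm satisfies

$$\|F_f-f\|_\infty\le\gamma W/4$$

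for every objective whose rules have length at most $k$ and at most $w$ wildcards each. In particular, it preserves the maximum of every such objective in $\mathcal C_k(\gamma)$.

*Proof.* Partition $\mathcal A_k$ into blocks $B$ according to $(\min A,\max A,|A|)$, with the empty set in its own block. There are $L\le N^3$ blocks. Write $\chi_B(x)=(\chi_A(x))_{A\in B}$, a vector of norm $\sqrt{|B|}$.

Let $C$ be a placement of a rule of length $\ell\le k$ with $s\ge\ell-w$ fixed symbols, and put $a_B=(\widehat{1_C}(A))_{A\in B}$. If a block of degree $j$ has $a_B\ne0$, all its sets lie in the window of the placement, so $|B|\le\binom\ell j$. By (1),

$$\sum_B|B|\,\|a_B\|^2\le4^{-s}\sum_j\binom\ell j\binom sj=4^{-s}\binom{\ell+s}s\le R.\tag{6}$$

The last step uses $\binom{\ell+s}s(1/4)^s(3/4)^\ell\le1$ and $\binom{\ell+s}s\le2^{\ell+s}$.

Let $q=\lfloor(m-1)/L\rfloor$, and let $\Gamma_B$ be a $q\times|B|$ matrix of independent $\mathcal N(0,1/q)$ entries. For fixed $a,a'$ and $0<\vartheta<1$, chi-square concentration and polarization give

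$$|\Gamma_Ba\cdot\Gamma_Ba'-a\cdot a'|\le\vartheta\|a\|\|a'\|$$

except with probability $4e^{-q\vartheta^2/8}$. There are at most $3^N$ placements. By a union bound, we can fix the matrices so that this inequality holds for all pairs $(\chi_B(x),a_B)$ and $(\chi_B(x),\chi_B(u))$, with $\vartheta=O(\sqrt{N/q})=O(N^2/\sqrt m)\le1/3$.

Put $\phi(x)=(\Gamma_B\chi_B(x))_B$. Since $1_C(x)=\sum_B\chi_B(x)\cdot a_B$, Cauchy–Schwarz and (6) give

$$\big|\mathbb E_u[\phi(x)\cdot\phi(u)\,1_C(u)]-1_C(x)\big|\le\vartheta\sum_B\sqrt{|B|}\,\|a_B\|\le\vartheta\sqrt{LR}.$$

We also have $|\|\phi(x)\|^2-D|\le\vartheta D$. Take the columns of $\Phi$ to be $(\phi(x),\sigma_x\psi(x))$, where $\sigma_x=\pm1$ and

$$\psi(x)^2=(1+\vartheta)D-\|\phi(x)\|^2\in[0,2\vartheta D].$$

These columns have equal norm. To choose the signs, note that $1_C(u)$ is the scalar product of $(\sqrt{|B|}\,a_B)_B$ and $(\chi_B(u)/\sqrt{|B|})_B$, whose norms are at most $\sqrt R$ and $\sqrt L$. The balancing theorem, applied to the matrix $1_C(u)\psi(u)$, gives signs with

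$$\Big|\sum_u\sigma_u\psi(u)1_C(u)\Big|=O\big(\sqrt{NLR\,\vartheta D}\big)$$

for all placements. The last row therefore changes $F_{1_C}$ by $O(2^{-N}\vartheta D\sqrt{NLR})$, and $D\le2^N$.

The total error for one placement is $O(\vartheta\sqrt{NLR})=O(N^4\sqrt{R/m})$, which is at most $\gamma/(4N)$ for $m\ge m_0$. Summing over placements proves the theorem. ∎

We have not optimized the power of $N$. With $w=k$, Theorem 3 matches Theorems 1 and 2 in both $k$ and $\gamma$ whenever $\gamma^2\ge(5/6)^k$. With $w=0$, it needs only polynomially many rows. Theorem 1 with $k=w+1$ shows that an exponential dependence on the number of wildcards is unavoidable.

### Preserving the maximum under sampling

A smaller sketch amplifies the sampling noise. The next theorem determines by how much.

**Theorem 4.** (i) With the sketch of Theorem 3, Problem II succeeds with probability at least $1-\delta$ on each objective of $\mathcal C_k(\gamma)$ covered by that theorem, provided

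$$n\ge N^{O(1)}\gamma^{-2}\,(2^k+4^k/m)\log(2/\delta).$$

(ii) Take any sketch with $m$ rows, possibly random but independent of the objective and the queries. If Problem II succeeds with probability at least $0.999$ on each three-rule objective in $\mathcal C_k(\gamma)$, then $n\gtrsim2^k+4^k/m$.

*Proof.* (i) By construction, $G(x,u)$ is within $3\vartheta D$ of $\sum_{A\in\mathcal A_k}\chi_A(x)\chi_A(u)$. Hence $|G(x,u)|\le2D$ and

$$\mathbb E_uG(x,u)^2\le2D+18\vartheta^2D^2\le N^{O(1)}(2^k+4^k/m).$$

Since $|f|\le NW$, Bernstein's inequality and a union bound over $x$ give $\|\tilde F_f-F_f\|_\infty<\gamma W/4$ with probability at least $1-\delta$. Then $\|\tilde F_f-f\|_\infty$ is less than half the gap.

(ii) Put $f_\circ=J1+4b\ge1$. For $y\in\{0,1\}^d$, let $f_y=f_\circ+J1_y$. By Lemma 1, this is a three-rule objective in $\mathcal C_k(\gamma)$ with maximizer $\iota(y)$. The ratios $r_y=J1_y/f_\circ$ are nonnegative, and $\sum_yr_y\le1$.

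Draw a uniform pair $y\ne z$ and $2n$ independent uniform strings $u_j$, of which the first $n$ are the queries. Set

$$a_j=f_\circ(u_j)\big(G(\iota(y),u_j)-G(\iota(z),u_j)\big),\qquad X=\sum_{j\le n}a_j.$$

The vector $a\in\mathbb R^{2n}$ lies in the span of the $m$ vectors $(f_\circ(u_j)\Phi_{i,u_j})_j$, which does not depend on $y,z$. Let $p_j$ be the diagonal entries of the orthogonal projection onto this span. Then $p_j\le1$, $\sum_jp_j\le m$ and $|a_j|\le\sqrt{p_j}\,\|a\|$.

With probability at least $0.998$, Problem II succeeds for both $f_y$ and $f_z$ on these queries. In that event

$$X+\sum_{j\le n}r_y(u_j)a_j>0>X+\sum_{j\le n}r_z(u_j)a_j,$$

and therefore

$$|X|<Y\|a\|,\qquad\text{where }Y=\sum_{j\le n}\sqrt{p_j}\,\big(r_y(u_j)+r_z(u_j)\big).$$

Given $\Phi,y,z$, the $a_j$ are independent and identically distributed. By Supplementary Lemma 1, $|X|\ge\|a\|/4$ with probability at least $1/300$. Hence $Y>1/4$ with probability at least $1/750$, and $\mathbb EY\gtrsim1$. Averaging first over $y,z$ gives $\mathbb EY\le2^{1-d}\min(n,\sqrt{nm})$. Thus $n\gtrsim2^k$ and $nm\gtrsim4^k$. ∎

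For fixed $\gamma$, and up to polynomial factors in $N$, the resources attainable by a sketch that preserves the maximum throughout $\mathcal C_k(\gamma)$ are therefore

$$m\ge(4/3)^k,\qquad n\ge2^k,\qquad mn\ge4^k.$$

### Specific case: structured sketches

A *Walsh sketch* has rows $\sqrt{\lambda_A}\chi_A$ with $\lambda_A>0$. Its surrogate $\sum_A\lambda_A\hat f(A)\chi_A$ is an Ising Hamiltonian with one coupling per row. The Quadruplets and Quintuplets sketches of [1] have Gram matrices of this form, with $\lambda_A$ proportional to the number of windows containing $A$.

**Theorem 5.** Some Walsh sketch with $O(N^4\gamma^{-2}(3/2)^k)$ rows preserves the maximum throughout $\mathcal C_k(\gamma)$. Conversely, if a sketch satisfies the hypothesis of Theorem 1 and its rows lie in the span of $m$ Walsh characters, then $m\gtrsim(3/2)^k$.

**Theorem 6.** Let $0<\delta<1$ and $\kappa=\ln(48N/(\gamma\delta))$. There is a random Walsh sketch with at most $e^{O(\kappa+\sqrt{k\kappa})}(5/4)^k$ rows that preserves the maximum of each fixed $f\in\mathcal C_k(\gamma)$ with probability at least $1-\delta$. Conversely, if $k=N\to\infty$ and $\gamma,\delta\to0$, a random Walsh sketch with this guarantee needs $(5/4-o(1))^N$ rows, even for objectives with at most three rules.

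Both theorems are proved in Sections 2 and 3 of the Supplementary Information.

## Discussion on sketch design

Low coherence does not ensure that a sketch preserves the maximum. Incoherent matrices with polynomially many rows exist, and Theorem 1 excludes all of them once $k/\log N\to\infty$. By Corollary 1, the relevant condition concerns sums of $G$ over subcubes. For annealing hardware, Theorem 5 shows that a fixed set of couplings must be exponentially larger than the smallest sketch vector.

Theorem 1 is a limit of the MCCO surrogate. Eight generic rows distinguish all four-rule objectives, because their differences lie in finitely many subspaces of dimension at most eight. A statement about every decoder, such as Theorem 2, must therefore allow many rules. All our lower bounds are worst-case and asymptotic, so they do not conflict with the experiments of [1] on short random rules.

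Two questions remain open. We do not know the optimal base for sketches with arbitrary rows that are redrawn for each objective. We also have not determined the effect of positive thresholds, beyond the lower bound for $k=N$.

## Conclusion

We determined the size of maximum-preserving sketches for the compressible objectives of MCCO, up to polynomial factors. The roughly $2^k$ window moments can be compressed to $(4/3)^k$ and no further, and doing so raises the number of queries from $2^k$ to $3^k$. The obstruction is that a linear surrogate which always locates the maximum must also reproduce the shape of every rule.

## Supplementary Information

### 1. Anti-concentration

**Supplementary Lemma 1.** If $a_1,\dots,a_{2n}$ are independent and identically distributed real variables, then $|\sum_{j\le n}a_j|\ge\|a\|/4$ with probability at least $1/300$.

*Proof.* Condition on the multiset of values, which we may assume are not all zero. Let $\bar a$ be their mean and $V=\sum_j(a_j-\bar a)^2$. Then $X=\sum_{j\le n}a_j$ is a sum of $n$ draws without replacement, with mean $n\bar a$ and variance $nV/(4n-2)\ge V/4$. Hence

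$$\mathbb EX^2\ge(n\bar a)^2+V/4\ge\|a\|^2/4.$$

The expectation of a convex function of such a sum is at most its value for draws with replacement [12, Theorem 4]. This gives $\mathbb E(X-n\bar a)^4\le V^2/2+3V^2/4$, and so

$$\mathbb EX^4\le8(n\bar a)^4+10V^2\le160(\mathbb EX^2)^2.$$

By the Paley–Zygmund inequality, $X^2\ge\mathbb EX^2/4$ with probability at least $(3/4)^2/160>1/300$. ∎

### 2. Construction of Walsh sketches

Keep each $A\in\mathcal A_k$ independently with probability $q_A$. Put $\lambda_A=1/q_A$ if it is kept and $\lambda_A=0$ otherwise. For a placement $C$ with $s=|S|$ fixed coordinates, (1) gives

$$F_{1_C}(x)-1_C(x)=2^{-s}\sum_{A\subseteq S}(\lambda_A-1)\chi_A(c)\chi_A(x).$$

The terms are independent and centered, and those with $q_A=1$ vanish. Given a parameter $K$, call a term *light* if $q_A=1$ or $2^{-s}/q_A\le1/K$. Each light term is bounded by $1/K$, and their total variance is at most $1/K$. By Bernstein's inequality, for $0<\epsilon\le1$,

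$$\Pr\big(\text{the light sum exceeds }\epsilon\text{ in modulus for some }C,x\big)\le2\cdot6^Ne^{-K\epsilon^2/3}.\tag{S1}$$

We also use $\sum_{A\in\mathcal A_k}p^{|A|}\le N(1+p)^k$ for $p\ge0$.

*Upper bound in Theorem 5.* Take $q_A=\min(1,K2^{-|A|})$, so that all terms are light. With $\epsilon=\gamma/(4N)$ and a suitable $K=O(N^3/\gamma^2)$, the probability (S1) is below $1/2$. By Markov's inequality, there are at most $2KN(3/2)^k$ rows with probability at least $1/2$. Some outcome therefore has this size and satisfies $\|F_f-f\|_\infty\le\gamma W/4$ throughout $\mathcal C_k(\gamma)$. ∎

*Upper bound in Theorem 6.* Take $\nu=\sqrt{k\kappa/2}$ and $q_A=\min(1,K4^{\nu-|A|})$. All terms with $|A|\le s/2+\nu$ are light. With $\epsilon=\gamma/(8N)$ and a suitable $K=e^{O(\kappa)}$, the probability (S1) is at most $\delta/3$.

The sum of the other terms is bounded, uniformly in $x$, by

$$2^{-s}\sum_{A\subseteq S,\ |A|>s/2+\nu}(\lambda_A+1).$$

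By Hoeffding's bound on binomial tails, its mean is at most $2e^{-2\nu^2/k}=2e^{-\kappa}$. For a fixed $f$, Markov's inequality shows that these terms contribute more than $\gamma W/8$ with probability at most $16Ne^{-\kappa}/\gamma=\delta/3$.

Finally, the number of rows exceeds $(3/\delta)K4^\nu N(5/4)^k$ with probability at most $\delta/3$. In that case we use any one-row Walsh sketch. Outside these three events, $\|F_f-f\|_\infty\le\gamma W/4$. ∎

### 3. Lower bounds for Walsh sketches

*Lower bound in Theorem 5.* A character composed with $\iota$ is a character up to sign. Hence the range of the operator $Q$ in (5) lies in the span of $m+1$ characters, and at most $m+1$ terms of (3) are nonzero.

Each $\chi_A$ is a signed sum of $2^{|A|}$ subcube indicators, so (5) gives $\|Q\chi_A\|_\infty\le(3/2)\,2^{|A|}$. At $\pi=2/3$, each term of (3) is therefore at most $(3/2)(2/3)^d$. By (5), $\tau_{2/3}(Q)\ge1/2$. Thus $m+1\ge(3/2)^d/3$. ∎

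*Lower bound in Theorem 6.* Suppose the sketch always has at most $m$ rows, and put $\lambda_A=0$ for absent characters. In this proof let $d=N-1$ and $\eta=3\gamma$. For $S\subseteq[d]$, define

$$V(S)=\sum_{A\subseteq S}\lambda_{A\cup\{N\}},\qquad\Lambda=2^{-d}V([d]).$$

Let $C$ fix the coordinates in $S\cup\{N\}$ to zero. Let $y$ be the zero string and $z=(0,\dots,0,1)$. By (1), the difference $F_h(y)-F_h(z)$ equals $2^{-|S|}V(S)$, $\Lambda$ and $-\Lambda$ for $h=1_C$, $1_y$ and $1_z$ respectively.

The objectives $1_C+1_z+\eta1_y$ and $1_C+(1+\eta)1_z$ lie in $\mathcal C_N(\gamma)$, with maximizers $y$ and $z$. So for each $S$, with probability at least $1-2\delta$,

$$(1-\eta)\Lambda<2^{-|S|}V(S)<(1+\eta)\Lambda.$$

Call $S$ *good* in this case, which forces $V(S)>0$.

Choose $S$ uniformly among the sets of size $s=\lfloor2d/5\rfloor$, independently of the sketch. By Markov's inequality, the following event has probability at least $1-2\delta-1/4\ge1/2$ for large $N$: the set $S$ is good, and $S\setminus\{j\}$ is good for all but $8\delta s$ elements $j\in S$. Since the weights are nonnegative, on this event

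$$\sum_{A\subseteq S}|A|\,\lambda_{A\cup\{N\}}=\sum_{j\in S}\big(V(S)-V(S\setminus\{j\})\big)\ge(1-8\delta)\Big(1-\frac{1+\eta}{2(1-\eta)}\Big)s\,V(S).$$

Hence some row $A\cup\{N\}$ has $A\subseteq S$ and $|A|\ge a$, for a deterministic integer $a=(1/5-o(1))d$.

A fixed set of size at least $a$ lies in $S$ with probability at most $\binom sa/\binom da$. A union bound over the rows and Stirling's formula give

$$m\ge\tfrac12\,2^{-s}\binom da=(5/4-o(1))^N.\qquad∎$$
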